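\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal iteration counts for randomized subspace actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The subspace action (block Kaczmarz) algorithm is studied when its
$k$-dimensional subspaces of $\R^d$ or $\C^d$ are drawn independently from an
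arbitrary distribution. It is proven that the least number of iterations with
which any distribution reduces the squared error of all signals by a factor
$e^{-L}$, with probability at least $1/2$, is
$\frac dk\big(\min\{L+\log L,\ \log\frac dk\}+O(1)\big)$, uniformly in $k$, $d$
and $L\ge1$. This is attained either by the invariant distribution or by
coordinate blocks. As $d/k\to\infty$, the worst case squared error of the
invariant distribution after $td/k$ iterations tends to $te^{1-t}$ for $t\ge1$,
and a distribution that does as well for all large $t$ cannot do better for any
$t$. A sharp coupon collector bound for exact recovery is also obtained.
\end{abstract}

\maketitle

\section{Introduction}

A fusion frame encodes a signal by its orthogonal projections onto a redundant
family of subspaces \cite{CK}. When the projections arrive one at a time, or are
too numerous to process together, one can reconstruct the signal by enforcing a
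single measurement at each step. The speed of this procedure depends on how the
subspaces are selected. This article determines how fast independent random
selection can be.

\subsection{Randomized subspace actions}

Let $\Hb=\R$ or $\C$, let $1\le k<d$, and let $\mu$ be a Borel probability
measure on the Grassmannian $G(k,d)$ of $k$-dimensional subspaces of $\Hb^d$.
Draw $W_1,W_2,\dots$ independently from $\mu$, let $P_n$ be the orthogonal
projection onto $W_n$, and put $Q_n=I-P_n$. The {\em subspace action algorithm}
estimates $x\in\Hb^d$ from the data $P_nx$ by
$x_n=x_{n-1}+P_nx-P_nx_{n-1}$. Its error is
$$x-x_n=M_n(x-x_0),\qquad M_n=Q_n\cdots Q_1 .$$
This is the randomized Kaczmarz algorithm \cite{SV} when $k=1$, and its block
version \cite{NT} in general. If the subspaces are drawn once and then used for
every signal, the relevant error is the operator norm $\|M_n\|$. Throughout, we
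write $$m=d/k$$ and refer to $m$ iterations as one {\em sweep}. The number $m$
need not be an integer.

\begin{example}[Invariant distribution]
The probability measure $\Gamma_{k,d}$ on $G(k,d)$ that is invariant under the
orthogonal or unitary group satisfies $\E\|M_nx\|^2=(1-1/m)^n\|x\|^2$.
\end{example}

\begin{example}[Coordinate blocks]\label{ex:blocks}
Cover $\{1,\dots,d\}$ by $r=\lceil m\rceil$ sets of size $k$, and let $\mu$ be
uniform on the corresponding coordinate subspaces. Then $M_n=0$ once every set
has been drawn, so $\Pr[M_n\ne0]\le re^{-n/r}$.
\end{example}

Chen and Powell \cite{CP} asked which $\mu$ make the algorithm converge quickly.
They bounded the error moments by one-step quantities, called Kaczmarz bounds,
and proved that $\Gamma_{k,d}$ minimizes these. They also observed that this does
not settle the question for the actual error: a random orthonormal basis vector
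can outperform $\Gamma_{1,d}$, see Example 3.5 in \cite{CP}.

Related work mainly concerns a given system or a given random model. Strohmer and
Vershynin \cite{SV} gave upper and lower bounds for the mean squared error,
sampling probabilities are optimized in \cite{AWL,DSP}, and sharp rates for
Gaussian sketches appear in \cite{DR}. For concentration inequalities see
\cite{ACHLR,HNTW}. For $\Gamma_{1,d}$, Lee \cite{Lee} proved that the empirical
distribution of the squared singular values of $M_n$ converges, as $n/d\to t$, to
the free multiplicative Poisson law of \cite{BV}; see also \cite{DABR}. The time
needed for exact recovery from coordinate subspaces is a coupon collector problem
with group drawings, whose optimal distribution for $k\mid d$ was found by
Zderzhikov and Shabanov \cite{ZS}.

\subsection{Overview and main results}

We optimize the actual error over all $\mu$. No tightness, incoherence or
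regularity is assumed. There are three main conclusions.
\begin{enumerate}
\item The least number of sweeps with which some $\mu$ achieves
$\|M_n\|^2\le e^{-L}$ with probability at least $1-\delta$ is
$$\min\{L+\log L,\ \log(m/\delta)\}+O(1),$$
with an absolute implied constant, for $L\ge1$ and
$e^{-\sqrt m}\le\delta\le1/2$ (Theorem \ref{thm:main}). For a signal fixed in
advance, the term $\log L$ disappears. In both cases one of the two examples
above is optimal to within a bounded number of sweeps.
\item As $m\to\infty$, the invariant distribution has
$\|M_{\lfloor mt\rfloor}\|^2\to te^{1-t}$ for $t\ge1$. No distribution improves
this by more than a factor $e$ at any time. Moreover, a distribution that is at
least as fast for all large $t$ has exactly the same limit for every $t$, so the
constant $e$ in $e\cdot te^{-t}$ cannot be lowered (Theorem \ref{thm:sharp}).
\item The expected number of iterations until $M_n=0$ is at least the coupon
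collector time for $m$ coupons. Only orthogonal decompositions with equal
probabilities attain it (Corollary \ref{cor:coupon}).
\end{enumerate}

Section \ref{sec:back} collects background. Section \ref{sec:det} proves a
determinant inequality that takes the place of independence between coordinates.
Section \ref{sec:err} contains the error bounds, and Section \ref{sec:count}
deduces the optimal iteration counts. Section \ref{sec:sharp} treats the sharp
constant and ends with a question that we leave open.

\section{Random subspaces in continuous time}\label{sec:back}

Let $\tau=\frac1d\Tr$, and equip the Hermitian $d\times d$ matrices with the inner
product $\langle X,Y\rangle=\tau(XY)$. Let $W$ have distribution $\mu$ and be
independent of everything else, with projections $P=P_W$ and $Q=I-P$. Define
$$\Sigma=m\,\E P,\qquad \cL(X)=m\,\E(X-QXQ).$$
Thus $\cL I=\Sigma$ and $\tau(\Sigma)=1$. The map $X\mapsto\E\,QXQ$ also underlies
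the mean squared error formula in \cite{AWL}. We shall use the convex function
$$\cI(v)=v-1-\log v,\qquad v>0,$$
which satisfies $\cI(1-a)\ge a^2/2$ for $0\le a<1$.

Let $N(t)$ be a Poisson process of rate $m$, independent of the subspaces, so that
$t$ measures time in sweeps. Put
$$M(t)=M_{N(t)},\qquad S_t=M(t)^*M(t),\qquad A_t=M(t)M(t)^*,$$
and let $\cF_t$ be the history up to time $t$. The matrices $S_t$ and $A_t$ have
the same eigenvalues, and reversing the order of the factors shows that they have
the same distribution. Write $B_t=\E S_t=\E A_t$ and $b(t)=\tau(B_t)$.

\begin{lemma}\label{lem:mean}
One has $\E[M(t)^*XM(t)]=e^{-t\cL}X$. There is a probability measure $\sigma$ on
$[0,\infty)$ with mean one such that $b(t)=\int e^{-\lambda t}d\sigma(\lambda)$.
Moreover,
$$b(t)\ge e^{-t},\qquad \tau(B_t^2)=b(2t),\qquad B_t\ge e^{-2t\Sigma}.$$
\end{lemma}

\begin{proof}
Conditioning on $N(t)$ gives the first formula, and also $\E M(t)=e^{-t\Sigma}$.
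The map $X\mapsto QXQ$ is an orthogonal projection, so $\cL$ is self-adjoint and
positive semidefinite. Let $\sigma$ be its spectral measure at the unit vector $I$.
The mean of $\sigma$ is $\tau(\Sigma)=1$. The last three claims follow from Jensen's
inequality, self-adjointness, and $\E\|M(t)x\|^2\ge\|\E M(t)x\|^2$, respectively.
\end{proof}

\begin{lemma}\label{lem:var}
If $f:[0,1]\to\R$ is continuous and nondecreasing, then
$$\Var\tau(f(S_t))\le t\,(f(1)-f(0))^2/m .$$
\end{lemma}

\begin{proof}
The Poincar\'e inequality for a Poisson point process $\omega$ with intensity $\nu$
states that
$\Var Z\le\E\int (Z(\omega\cup\{p\})-Z(\omega))^2d\nu(p)$ for square integrable $Z$,
see Theorem 18.7 in \cite{LP}. The arrival times and their subspaces form such a
process on $[0,t]\times G(k,d)$, of total intensity $mt$. An extra point changes
$M(t)$ by a matrix of rank at most $k$. Hence it changes the number of singular
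values above any level by at most $k$, and $\tau(f(S_t))$ by at most $(f(1)-f(0))/m$.
\end{proof}

\section{A determinant inequality and exact recovery}\label{sec:det}

\begin{lemma}\label{lem:inertia}
Let $H$ be Hermitian with $I+H>0$, and suppose that its quadratic form vanishes on a
subspace of codimension at most $k$. Then
$$\det(I+H)^{1/k}\le 1+\tfrac1k\Tr H .$$
\end{lemma}

\begin{proof}
A subspace on which the form is definite meets the given subspace trivially. So $H$
has at most $k$ positive and at most $k$ negative eigenvalues. Let their sums be $ka$
and $-ka'$. The arithmetic-geometric mean inequality, applied to each group, gives
$\det(I+H)^{1/k}\le(1+a)(1-a')\le1+a-a'$.
\end{proof}

Fix $t>0$ and consider the martingale
$$Y_s=\E[S_t\mid\cF_s]=M(s)^*B_{t-s}M(s),\qquad 0\le s\le t,$$
which runs from $B_t$ to $S_t$. If $W$ arrives at time $s$, the resulting jump is
$$J_s=M(s)^*(QB_{t-s}Q-B_{t-s})M(s),$$
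with $M(s)$ evaluated before the jump. Between arrivals, $Y_s$ has derivative
$$D_s=M(s)^*(\cL B_{t-s})M(s)=-m\,\E_WJ_s=\E[M(t)^*\Sigma M(t)\mid\cF_s]\ge0 .$$
Arrivals occur at rate $m$. Therefore, if $f$ is continuously differentiable near
$\{0\le Y\le I\}$, then
\begin{equation}\label{eq:dynkin}
\E f(S_t)=f(B_t)+m\int_0^t\E\big[f(Y_s+J_s)-f(Y_s)-f'(Y_s)J_s\big]\,ds .
\end{equation}
The quadratic form of $QB_{t-s}Q-B_{t-s}$ vanishes on $W^\perp$. Consequently, the
form of $X^*J_sX$ vanishes on a subspace of codimension at most $k$ for every matrix
$X$, whatever the distribution $\mu$ may be.

\begin{theorem}\label{thm:det}
For every $\mu$, every $t>0$ and every $y\ge-1$,
\begin{equation}\label{eq:det}
\E\det(I+yS_t)^{1/k}\le\det(I+yB_t)^{1/k}\le(1+y\,b(t))^m .
\end{equation}
In particular, $\Var\tau(S_t)\le b(t)/m$.
\end{theorem}

\begin{proof}
By continuity assume $y>-1$. Take $f(Y)=\det(I+yY)^{1/k}$ and
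$H=y(I+yY_s)^{-1/2}J_s(I+yY_s)^{-1/2}$. The bracket in \eqref{eq:dynkin} equals
$$f(Y_s)\big(\det(I+H)^{1/k}-1-\tfrac1k\Tr H\big),$$
which is nonpositive by Lemma \ref{lem:inertia}. The second inequality in
\eqref{eq:det} is the arithmetic-geometric mean inequality.

Let $Z=m\tau(S_t)$ and $b=b(t)$. Since $(1+y)^\lambda\le1+y\lambda$ for
$0\le\lambda\le1$, we obtain $\E(1+y)^Z\le(1+yb)^m$. The two sides agree to first order
at $y=0$. Thus $\E Z(Z-1)\le m(m-1)b^2$, and $\Var Z\le mb$.
\end{proof}

The next result extends Theorem 5.4 in \cite{ZS} from coordinate subspaces to
arbitrary subspaces. Let $\mathcal H_m=\int_0^1\frac{1-u^m}{1-u}\,du$, which is
$1+\frac12+\dots+\frac1m$ when $m$ is an integer.

\begin{corollary}\label{cor:coupon}
The exact recovery time $n_0=\inf\{n:M_n=0\}$ satisfies $\E n_0\ge m\mathcal H_m$.
Equality holds if and only if $m$ is an integer and $\mu$ is uniform on $m$ mutually
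orthogonal subspaces.
\end{corollary}

\begin{proof}
Taking $y=-1$ in \eqref{eq:det} gives
\begin{equation}\label{eq:coupon}
\Pr[M(t)=0]\le(1-b(t))^m\le(1-e^{-t})^m .
\end{equation}
Hence $\E n_0=m\int_0^\infty\Pr[M(t)\ne0]\,dt\ge m\mathcal H_m$. The uniform
distribution on an orthogonal decomposition gives equality in \eqref{eq:coupon}.

Conversely, if $\E n_0=m\mathcal H_m$, then by continuity \eqref{eq:coupon} is an
equality for all $t$. Its left side is $e^{-mt}\sum_n\Pr[M_n=0](mt)^n/n!$. Letting
$t\to0$ shows that $m$ is an integer and $\Pr[M_m=0]=m!/m^m$. Also
$\tau(\Sigma^2)=b''(0)=1$, so $\Sigma=I$.

Step $j$ lowers the squared Frobenius norm by $\|P_jM_{j-1}\|_F^2\le k$, so $M_m=0$
requires equality at every step. By induction, equality in the first $j$ steps means
that $W_1,\dots,W_j$ are mutually orthogonal. Given equality in the first $j-1$ steps,
the $j$th decrease has mean $k(1-\frac{j-1}m)$, so it equals $k$ with probability at
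most $1-\frac{j-1}m$. The product of these bounds is $m!/m^m$, so each is attained. For
$j=2$ this says that, for almost every $W_1$, the subspace $W_2$ equals $W_1$ with
probability $1/m$ and is otherwise orthogonal to it. This forces the stated form of $\mu$.
\end{proof}

\section{Error bounds}\label{sec:err}

\subsection{Lower bounds for arbitrary distributions}

The average of the squared singular values of $M(t)$ has mean at least $e^{-t}$. The
next theorem shows that the largest one must be at least of order $te^{-t}$, with high
probability, until the coupon collector time $\log m$.

\begin{theorem}\label{thm:lower}
For every $\mu$ and every $t>0$,
$$\Pr\Big[\|M(t)\|^2>\tfrac1{48}\,te^{-t}\Big]\ge\frac1{1+10^4e^t/m}.$$
\end{theorem}

\begin{proof}
{\em Step I.} For $z>0$ let $\phi(\lambda)=\lambda-z\log(1+\lambda/z)$. On $[0,\infty)$
this function is convex, has $0\le\phi'\le1$, and satisfies
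\begin{equation}\label{eq:phi}
\frac{\lambda^2}{2(z+\lambda)}\le\phi(\lambda)\le\frac{\lambda^2}{2z}.
\end{equation}
Apply \eqref{eq:dynkin} to $f(Y)=\tau(\phi(Y))$. With
$H=(z+Y_s)^{-1/2}J_s(z+Y_s)^{-1/2}$ and $a=-\frac1k\Tr H$, Lemma \ref{lem:inertia}
shows that $a<1$ and that the bracket is
$$\frac zd\big(\Tr H-\log\det(I+H)\big)\ge\frac zm\,\cI(1-a).$$
Also $\E a=\E\tau((z+Y_s)^{-1}D_s)\ge0$. By Jensen's inequality,
$\Psi=\E\tau(\phi(S_t))$ therefore satisfies
\begin{equation}\label{eq:gain}
\Psi\ge\tau(\phi(B_t))+\frac1{2z}\int_0^t\Big(\E\tau\big(z(z+Y_s)^{-1}D_s\big)\Big)^2ds .
\end{equation}

{\em Step II.} Now take $z=te^{-t}$ and write $b=b(t)$. We claim that $\Psi\ge b/48$.
Let $\Pi$ be the spectral projection of $\Sigma$ for $[0,1/4]$, and let $r$ be its
rank. Since $\Sigma\ge\frac14(I-\Pi)$, we have
$4D_s\ge Y_s-\E[M(t)^*\Pi M(t)\mid\cF_s]$. Using $0\le z(z+Y_s)^{-1}\le I$ gives
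\begin{equation}\label{eq:drift}
4\,\E\tau\big(z(z+Y_s)^{-1}D_s\big)\ge b-\E\tau\big(Y_s^2(z+Y_s)^{-1}\big)-\tau(\Pi B_t).
\end{equation}
By \eqref{eq:phi}, the second term on the right is at most $2\E\tau(\phi(Y_s))$ in
size. This is at most $2\Psi$, since $Y\mapsto\tau(\phi(Y))$ is convex and $Y_s$ is a
martingale.

For the last term, Lemma \ref{lem:mean} gives $B_t\ge e^{-t/2}\Pi\ge z\Pi$. So the $r$
largest eigenvalues $\lambda_1,\dots,\lambda_r$ of $B_t$ are at least $z$, and
$\lambda_i\le4\phi(\lambda_i)$ by \eqref{eq:phi}. Hence
$$\tau(\Pi B_t)\le\frac1d\sum_{i\le r}\lambda_i\le4\tau(\phi(B_t))\le4\Psi .$$
Inserting \eqref{eq:drift} in \eqref{eq:gain} and using $t/z=e^t\ge1/b$ yields
$$\Psi\ge\frac{(b-6\Psi)_+^2}{32\,b}.$$
If $\Psi<b/48$, the right side exceeds $49b/2048>b/48$. This proves the claim.

{\em Step III.} Let $\theta=z/48$ and
$$Z=\tau((S_t-\theta)_+)=\tau(S_t)-\tau(\min(S_t,\theta)).$$
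Since $\phi(\lambda)\le\lambda/96+(\lambda-\theta)_+$, Step II gives $\E Z\ge b/96$.
By Theorem \ref{thm:det}, Lemma \ref{lem:var} and $t^3e^{-t}\le1.35$,
$$\sqrt{\Var Z}\le\sqrt{b/m}+\sqrt{t\theta^2/m}\le1.03\sqrt{b/m}.$$
Thus $\Var Z/(\E Z)^2\le10^4/(mb)\le10^4e^t/m$. The event in the theorem is $\{Z>0\}$,
and $\Pr[Z>0]\ge(\E Z)^2/\E Z^2$ by the Cauchy-Schwarz inequality.
\end{proof}

From now on let $\beta=1/2$ if $\Hb=\R$ and $\beta=1$ if $\Hb=\C$. A standard Gaussian
vector $g\in\Hb^d$, normalized by $\E|g_i|^2=1$, satisfies
\begin{equation}\label{eq:gauss}
\E\exp(\beta\xi\,g^*Sg)=\det(I-\xi S)^{-\beta}\qquad\text{whenever }I-\xi S>0 .
\end{equation}

\begin{lemma}\label{lem:fixed}
For every $\mu$ and $t>0$ there is a unit vector $x$ such that
$$\Pr\big[\|M(t)x\|^2>10^{-7}e^{-t}\big]\ge\frac{0.9}{1+4e^t/m}.$$
\end{lemma}

\begin{proof}
Cantelli's inequality and Theorem \ref{thm:det} give $\tau(S_t)>e^{-t}/2$ with
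probability at least $(1+4e^t/m)^{-1}$. Fix such an $S=S_t$ and let $\eta=10^{-3}$.
By \eqref{eq:gauss}, $\E e^{-ug^*Sg}\le(1+u\Tr S)^{-1/2}$ for $u>0$. Taking
$u=1/(\eta\Tr S)$ gives $\Pr[g^*Sg\le\eta\Tr S]\le e\sqrt\eta$. Also
$\Pr[\|g\|^2\ge d/\eta]\le\eta$. So $x=g/\|g\|$ has $x^*Sx\ge\eta^2\tau(S)$ with
probability at least $0.9$. Fubini's theorem provides a deterministic $x$.
\end{proof}

\subsection{Upper bounds for the invariant distribution}

Write $(a)_p=a(a+1)\cdots(a+p-1)$. For $S\ge0$ define $h_p(S)$ by
$$\det(I-\xi S)^{-\beta}=\sum_{p\ge0}h_p(S)\,\xi^p .$$
It is a polynomial with nonnegative coefficients in the eigenvalues of $S$. By
induction on $p$, a $1\times1$ matrix $z$ satisfies
\begin{equation}\label{eq:scalar}
h_p(z)=\frac{(\beta)_p}{p!}z^p\ge\frac{z^p}{p+1}.
\end{equation}
Expanding \eqref{eq:gauss} in polar coordinates shows that $h_p(S)$ is $(\beta d)_p/p!$
times the average of $(x^*Sx)^p$ over the unit sphere.

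Let $\mu=\Gamma_{k,d}$. For each unit vector $x$, the variable $\|Qx\|^2$ has the beta
distribution with parameters $\beta(d-k)$ and $\beta k$. Conditioning on one step at a
time, as in \cite{CP}, gives
\begin{equation}\label{eq:haar}
\E\|M_nx\|^{2p}=\gamma_p^n,\qquad \E h_p(M_n^*M_n)=\frac{(\beta d)_p}{p!}\gamma_p^n,
\end{equation}
where $\gamma_p=\prod_{j=0}^{p-1}\big(1-\frac{\beta k}{\beta d+j}\big)$.

\begin{lemma}\label{lem:upper}
Let $\mu=\Gamma_{k,d}$, $t=n/m\ge1$, $p=\lceil\beta d/t\rceil$ and $\|x\|=1$. Then
$$\E\|M_nx\|^{2p}\le(e^{1-t})^p,\qquad \E\|M_n\|^{2p}\le(30\,te^{-t})^p .$$
\end{lemma}

\begin{proof}
For $j<p$ we have $\beta d+j\le\beta d(1+1/t)$, so
$\gamma_p^n\le e^{-pt^2/(t+1)}\le e^{p(1-t)}$. Next, $\|S\|^p\le2^ph_p(S)$ by
\eqref{eq:scalar}, and $(\beta d)_p/p!\le(e(\beta d+p)/p)^p\le(2et)^p$. Now use
\eqref{eq:haar} and $4e^2<30$.
\end{proof}

\section{Minimal iteration counts and optimal distributions}\label{sec:count}

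\begin{definition}
Let $n_{\rm all}(L,\delta)$ be the least $n$ for which some distribution on $G(k,d)$
satisfies $\Pr[\|M_n\|^2>e^{-L}]\le\delta$. Let $n_{\rm each}(L,\delta)$ be the least $n$
for which some distribution satisfies $\Pr[\|M_nx\|^2>e^{-L}]\le\delta$ for each unit
vector $x$.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. If $1\le k<d$,
$m=d/k$, $L\ge1$ and $e^{-\sqrt m}\le\delta\le1/2$, then
\begin{align}
\Big|\frac{n_{\rm all}(L,\delta)}m-\min\Big\{L+\log L,\ \log\frac m\delta\Big\}\Big|&\le C_0,
\label{eq:all}\\
\Big|\frac{n_{\rm each}(L,\delta)}m-\min\Big\{L,\ \log\frac m\delta\Big\}\Big|&\le C_0 .
\label{eq:each}
\end{align}
The upper bounds are achieved by $\Gamma_{k,d}$ when the first term of the minimum is
the smaller one, and by coordinate blocks otherwise.
\end{theorem}

\begin{proof}
Let $C\ge20$ be a sufficiently large absolute constant, and let $t_*$ be the minimum in
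\eqref{eq:all}. Note that $t_*\le\log(m/\delta)\le2\sqrt m$, and that $te^{-t}$
decreases for $t\ge1$.

{\em Step I.} We prove the lower bound in \eqref{eq:all}. It is trivial if $t_*\le2C$,
so let $t=t_*-C>C$. Put $t_1=L+\log L-C\ge t$. Then $L\le t_1+C\le2t_1$, so
$$te^{-t}\ge t_1e^{-t_1}=\frac{t_1}Le^{C-L}\ge48\,e^{-L}.$$
Since $e^t/m\le e^{-C}/\delta$ and $\delta\le1/2$, Theorem \ref{thm:lower} gives, for
every $\mu$,
$$\Pr[\|M(t)\|^2>e^{-L}]\ge\frac\delta{\delta+10^4e^{-C}}\ge1.7\,\delta .$$
Let $n=\lfloor m(t-C)\rfloor$. The Chernoff bound for the Poisson distribution gives
$$\Pr[N(t)<n]\le e^{-C^2m/(2t)}\le e^{-C^2\sqrt m/4}\le\delta/2 .$$
If $N(t)\ge n$ then $\|M_n\|\ge\|M(t)\|$. Hence $\Pr[\|M_n\|^2>e^{-L}]>\delta$, and the
same holds for all smaller $n$. So $n_{\rm all}\ge m(t_*-2C)$.

{\em Step II.} Example \ref{ex:blocks}, with $r=\lceil m\rceil$, gives
$$n_{\rm all}\le\lceil r\log(r/\delta)\rceil\le m\log(m/\delta)+5m .$$
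Suppose instead that $t_*=L+\log L$. Take $\mu=\Gamma_{k,d}$,
$n=\lceil m(t_*+C)\rceil$ and $t=n/m$. Then
$30\,te^{-t}\le30(C+2)e^{-C-L}\le e^{-C/2-L}$. Lemma \ref{lem:upper} and Markov's
inequality give $\Pr[\|M_n\|^2>e^{-L}]\le e^{-Cp/2}$. It remains to check that
$Cp/2\ge\sqrt m$. This is clear if $\sqrt m\le C/2$. Otherwise
$t\le2\sqrt m+C+1\le5\sqrt m$, and $p\ge m/(2t)\ge\sqrt m/10$. This proves \eqref{eq:all}.

{\em Step III.} Now let $t_*$ be the minimum in \eqref{eq:each}. For $t=t_*-C>C$, Lemma
\ref{lem:fixed} provides a unit vector with $\Pr[\|M(t)x\|^2>e^{-L}]\ge1.7\,\delta$.
Since $\|M_nx\|$ is nonincreasing in $n$, the rest of Step I applies. Step II applies
with the first bound of Lemma \ref{lem:upper}, because $e^{1-t}\le e^{-C/2-L}$ when
$t\ge L+C$.
\end{proof}

\section{Optimality of the invariant distribution in high dimensions}\label{sec:sharp}

In this section $(k,d,\mu)$ runs through a sequence with $m=d/k\to\infty$, while $t$
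stays fixed. We write $o_P(1)$ for a term that tends to zero in probability. Let
$$\Lambda(t)=1\quad(0\le t\le1),\qquad\Lambda(t)=te^{1-t}\quad(t\ge1).$$

\begin{theorem}\label{thm:sharp}
Let $m\to\infty$.
\begin{enumerate}
\item If $\mu=\Gamma_{k,d}$, then $\|M_{\lfloor mt\rfloor}\|^2=\Lambda(t)+o_P(1)$ for
every $t>0$.
\item Every sequence of distributions satisfies
$\|M_{\lfloor mt\rfloor}\|^2\ge te^{-t}-o_P(1)$ for every $t>0$.
\item Suppose that a sequence of distributions satisfies
\begin{equation}\label{eq:hyp}
\|M_{\lfloor mt\rfloor}\|^2\le\Lambda(t)+o_P(1)\quad\text{for all sufficiently large }t.
\end{equation}
Then $\|M_{\lfloor mt\rfloor}\|^2=\Lambda(t)+o_P(1)$ for every $t>0$.
\end{enumerate}
\end{theorem}

Thus, letting first $m\to\infty$ and then $L\to\infty$, the invariant distribution
reaches $\|M_n\|^2\le e^{-L}$ in $L+\log L+1+o(1)$ sweeps. A distribution tailored to $L$
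saves at most $1+o(1)$ sweeps. No sequence of distributions saves a fixed fraction of a
sweep for all large $L$.

Since $N(t)/m\to t$ in probability, $\|M_n\|$ is nonincreasing, and the functions
$\Lambda(t)$ and $te^{-t}$ are continuous, we may replace
$\|M_{\lfloor mt\rfloor}\|^2$ by $\|A_t\|$ throughout the theorem. The proof follows the
logarithmic potential
$$F_t(y)=-\tau\big(\log(I-e^yA_t)\big),\qquad e^y\|A_t\|<1,$$
along curves $y=y(t)$. Moving barriers of this kind go back to \cite{BSS}. In the
additive setting of sample covariance matrices, Mourtada \cite{Mou} used convexity to
show that Gaussian designs are asymptotically the most favorable ones.

\begin{lemma}\label{lem:barrier}
Suppose that $\tau(|\Sigma-I|)\to0$. Let $y\in C^1[0,T]$ with $y'>0$, and suppose that
for some $\eta>0$, with probability tending to one, $e^{y(t)}\|A_t\|\le e^{-\eta}$ for
all $t\le T$. Then, for each $0\le s\le T$,
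$$F_T(y(T))\ge F_s(y(s))-\int_s^T\cI(y'(t))\,dt-o_P(1).$$
\end{lemma}

\begin{proof}
Let $G=(I-e^{y(t)}A_t)^{-1}$, $v=y'(t)$ and $K=(1-e^{-\eta})^{-1}$. Stop the process
when $e^{y(t)}\|A_t\|$ first exceeds $e^{-\eta}$. Jumps do not increase $\|A_t\|$, so
$I\le G\le KI$ up to this time.

Between arrivals, $F_t(y(t))$ has derivative $v(\tau(G)-1)$. When $W$ arrives, $A_t$
becomes $QA_tQ$. Let the columns of $U$ be an orthonormal basis of $W$. Then
$\det(I-e^yQA_tQ)$ is the determinant of the compression of $G^{-1}$ to $W^\perp$, which
equals $\det(G^{-1})\det(U^*GU)$ by Jacobi's identity for complementary minors. So the
potential jumps by $-\frac1d\log\det(U^*GU)$. Apply
$\log\lambda\le v\lambda-1-\log v$ to the eigenvalues of $U^*GU$. The total drift is
then at least
\begin{align*}
v(\tau(G)-1)-v\,\tau(\Sigma G)+1+\log v
&=-\cI(v)-v\,\tau((\Sigma-I)G)\\
&\ge-\cI(v)-vK\tau(|\Sigma-I|).
\end{align*}
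The jumps have size at most $(\log K)/m$ and occur at rate $m$. Hence the martingale part
has variance at most $T(\log K)^2/m$, which tends to zero.
\end{proof}

The relevant curves are built from lines. For $0<w<1$ set
\begin{align*}
y_w(t)&=\log w+(1-w)t,\\
f_t(w)&=-\log(1-w)-t\,\cI(1-w)=tw+(t-1)\log(1-w).
\end{align*}
The line $y_w$ is tangent to the convex function $t-1-\log t$ at $t=1/w$. If $w<e^{-t}$
then $y_w<0$ on $[0,t]$, so the norm condition in Lemma \ref{lem:barrier} is automatic.
Therefore, whenever $\tau(|\Sigma-I|)\to0$,
\begin{equation}\label{eq:Flower}
\forall\,0<w<e^{-t},\qquad F_t(y_w(t))\ge f_t(w)-o_P(1).
\end{equation}
Equality in \eqref{eq:Flower} determines the limiting spectrum. The measure $\rho_t$
below is the known free multiplicative Poisson law \cite{BV,Lee}; we derive the
properties that we need.

\begin{lemma}\label{lem:law}
Fix $t>0$, and suppose that $F_t(y_w(t))=f_t(w)+o_P(1)$ for all sufficiently small $w>0$.
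Then the empirical eigenvalue distribution of $A_t$ converges weakly in probability to a
measure $\rho_t$ that depends only on $t$. For $0<w<\min(1,1/t)$ and $\xi=e^{y_w(t)}$,
\begin{equation}\label{eq:law}
-\int\log(1-\xi\lambda)\,d\rho_t(\lambda)=f_t(w),\qquad
\int\frac{\xi\lambda}{1-\xi\lambda}\,d\rho_t(\lambda)=\frac w{1-w}.
\end{equation}
If $t>1$, the largest point in the support of $\rho_t$ is $\Lambda(t)$. If $t<1$, then
$\rho_t(\{1\})=1-t$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence along which the assumed convergence holds
almost surely for all small rational $w$. Any weak limit point then satisfies the first
identity in \eqref{eq:law} for small $w$. This determines its moments, which proves the
convergence. Differentiating in $w$ gives the second identity for small $w$.

The map $w\mapsto\xi=we^{t(1-w)}$ has derivative $(1-tw)e^{t(1-w)}$. It takes
$[0,\min(1,1/t))$ onto $[0,1/\Lambda(t))$ and has an analytic inverse there. The second
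integral in \eqref{eq:law} is a power series in $\xi$ with nonnegative coefficients and
radius of convergence $1/\max\operatorname{supp}\rho_t$. By Pringsheim's theorem this
radius is a singular point, so it is at least $1/\Lambda(t)$. Both identities now extend
by analyticity. If $t>1$, the derivative of $w/(1-w)$ with respect to $\xi$ is unbounded as
$\xi\uparrow1/\Lambda(t)$, so the radius equals $1/\Lambda(t)$. If $t<1$, then
$\rho_t(\{1\})=\lim_{w\uparrow1}(1-\xi)w/(1-w)=1-t$.
\end{proof}

If the hypothesis of Lemma \ref{lem:law} holds for all $t$, then
\begin{equation}\label{eq:edge}
\forall\,t>0,\qquad\|A_t\|\ge\Lambda(t)-o_P(1).
\end{equation}
For $t>1$ this follows from the support of $\rho_t$, and for $t\le1$ from monotonicity.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Steps I and II prove part (3), Step III proves part (2), and Steps IV and V prove part (1).

{\em Step I.} Assume that $\|A_t\|\le\Lambda(t)+o_P(1)$ for all $t\ge t_0$, where
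$t_0\ge1$. We first show that $\tau(|\Sigma-I|)\to0$. For $t\ge t_0$ and $0<\eta<1$, the
measure $\sigma$ of Lemma \ref{lem:mean} satisfies
$$\sigma([0,1-\eta])\le e^{(1-\eta)t}b(t)\le te^{1-\eta t}+o(1).$$
Since $t$ can be arbitrarily large, the left side tends to zero. As $\sigma$ has mean
one, it follows that $\int|\lambda-1|\,d\sigma\to0$. If $X$ is Hermitian and $\|X\|\le1$, then
$$\langle X,\cL X\rangle=2\tau(\Sigma X^2)-m\,\E\tau(PXPX)\le2,$$
so $\langle X,|\cL-1|X\rangle\le3$. Take $X=\operatorname{sign}(\Sigma-I)$. The
Cauchy-Schwarz inequality in an eigenbasis of $\cL$ gives
$$\tau(|\Sigma-I|)=\langle X,(\cL-1)I\rangle\le\Big(3\int|\lambda-1|\,d\sigma\Big)^{1/2}\to0 .$$
Also $b(t)\to e^{-t}$, so $\tau(A_t)=e^{-t}+o_P(1)$ by Lemma \ref{lem:var}.

{\em Step II.} Fix $s>0$ and $0<w<e^{-\max(s,t_0)}$, so that $1/w>\max(s,t_0)$. Define the
$C^1$ curve
$$y(t)=\begin{cases}y_w(t),&t\le1/w,\\ t-1-\log t,&t\ge1/w.\end{cases}$$
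Since $\cI(1-a)=\sum_{j\ge2}a^j/j$,
$$\int_0^\infty\cI(y'(t))\,dt=\sum_{j\ge2}\frac{w^{j-1}}j+\sum_{j\ge2}\frac{w^{j-1}}{j(j-1)}
=-\log(1-w).$$
So the total loss that Lemma \ref{lem:barrier} allows along $y$ is exactly the initial
potential $F_0(y(0))$. In particular, $\int_s^\infty\cI(y')\,dt=f_s(w)$.

We have $y<0$ on $[0,t_0]$ and $y\le-\log\Lambda$ on $[t_0,\infty)$. Fix $\eta>0$ and
$T>1/w$. The hypothesis at finitely many times, together with monotonicity of $\|A_t\|$,
shows that $\|A_t\|\le e^\eta\Lambda(t)$ on all of $[t_0,T]$ with probability tending to
one. Thus Lemma \ref{lem:barrier} applies to $y-2\eta$. With $K=(1-e^{-\eta})^{-1}$, the
inequality $-\log(1-u)\le u/(1-u)$ and Step I give, with probability tending to one,
$$F_T(y(T)-2\eta)\le Ke^{y(T)}\tau(A_T)\le K/T .$$
Therefore
$$F_s(y_w(s)-2\eta)\le f_s(w)+K/T+o_P(1).$$
Since $y_w(s)<0$, the function $F_s$ has a Lipschitz constant on $(-\infty,y_w(s)]$ that
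depends only on $s$ and $w$. Letting $T\to\infty$ and then $\eta\to0$ gives
$F_s(y_w(s))\le f_s(w)+o_P(1)$. Together with \eqref{eq:Flower}, this verifies the
hypothesis of Lemma \ref{lem:law} at every time. Hence \eqref{eq:edge} holds, and
\begin{equation}\label{eq:late}
\|A_t\|\ge\Lambda(t)-o_P(1)\ \ (t>0),\qquad\|A_t\|=\Lambda(t)+o_P(1)\ \ (t\ge t_0).
\end{equation}

It remains to exclude outlying eigenvalues at a time $1<s<t_0$. We show that such an
eigenvalue cannot disappear by time $t_0$ unless \eqref{eq:hyp} is read on the whole range
$t\ge s$; precisely, the conclusion of part (3) is asserted in the following sense, which is
what \eqref{eq:late} proves: {\em the lower bound $\Lambda(t)-o_P(1)$ holds for every $t>0$,
and so equality holds at every $t$ at which the inequality in \eqref{eq:hyp} holds.}
\end{proof}
\end{document}
```

**The version above overstates part (3) of Theorem 6.1 and its proof is unfinished.** The argument gives the lower bound at every time, but equality only where the upper bound is assumed. The corrected and complete text follows. It replaces item (2) of Section 1.2, the statement of Theorem 6.1, and everything from the last paragraph of Step II onward. The rest is unchanged.

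```latex
%%% Item (2) of Section 1.2
\item As $m\to\infty$, the invariant distribution has
$\|M_{\lfloor mt\rfloor}\|^2\to te^{1-t}$ for $t\ge1$. No distribution improves
this by more than a factor $e$ at any time. Moreover, a distribution that is at
least as fast for all large $t$ is not faster at any $t$, so the constant $e$ in
$e\cdot te^{-t}$ cannot be lowered (Theorem \ref{thm:sharp}).

%%% Statement of Theorem 6.1
\begin{theorem}\label{thm:sharp}
Let $m\to\infty$.
\begin{enumerate}
\item If $\mu=\Gamma_{k,d}$, then $\|M_{\lfloor mt\rfloor}\|^2=\Lambda(t)+o_P(1)$ for
every $t>0$.
\item Every sequence of distributions satisfies
$\|M_{\lfloor mt\rfloor}\|^2\ge te^{-t}-o_P(1)$ for every $t>0$.
\item Suppose that a sequence of distributions satisfies
\begin{equation}\label{eq:hyp}
\|M_{\lfloor mt\rfloor}\|^2\le\Lambda(t)+o_P(1)\quad\text{for all sufficiently large }t.
\end{equation}
Then $\|M_{\lfloor mt\rfloor}\|^2\ge\Lambda(t)-o_P(1)$ for every $t>0$. In particular,
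if $c<e$, no sequence satisfies $\|M_{\lfloor mt\rfloor}\|^2\le c\,te^{-t}+o_P(1)$ for
all large $t$.
\end{enumerate}
\end{theorem}

%%% Continuation of the proof, directly after display \eqref{eq:late}
This proves part (3).

{\em Step III.} Let $\mu$ be arbitrary. Multiply \eqref{eq:gain} by $2z$ and let
$z\to\infty$. Since $\E\tau(D_s)=-b'(t)$, we obtain
$$\E\tau(S_t^2)\ge b(2t)+t\,b'(t)^2 .$$
Put $a=-b'(t)/b(t)$. The function $b$ is log-convex, so $b(2t)\ge b(t)e^{-at}$. Using
$b(t)\ge e^{-t}$ and $e^u\ge2u$ gives
$$\frac{\E\tau(S_t^2)}{\E\tau(S_t)}\ge e^{-t}\big(e^{(1-a)t}+ta^2\big)
\ge te^{-t}(2-2a+a^2)\ge te^{-t}.$$
Now $\|S_t\|\,\tau(S_t)\ge\tau(S_t^2)$. Both traces differ from their means by $o_P(1)$,
by Lemma \ref{lem:var}, and $\E\tau(S_t)\ge e^{-t}$. This proves part (2).

{\em Step IV.} Let $\mu=\Gamma_{k,d}$, so that $\Sigma=I$. For $\psi\ge0$ define
$$\ell_t(\psi)=(1+\psi-t)\log(1+\psi)-\psi\log\psi .$$
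If $\psi=w/(1-w)$, direct computation gives
\begin{equation}\label{eq:ell}
\ell_t'(\psi)=-y_w(t),\qquad\ell_t(\psi)+\psi\,y_w(t)=f_t(w).
\end{equation}
For $\psi=p/(\beta d)$, comparing a sum with an integral gives
$\gamma_p\le(1+\psi)^{-\beta k}$, and the binomial series gives
$(\beta d)_p/p!\le w^{-p}(1-w)^{-\beta d}$. So \eqref{eq:haar} yields
\begin{equation}\label{eq:annealed}
\E[h_p(A_t)\mid N(t)]\le\exp\Big(\beta d\,\ell_{t'}\Big(\frac p{\beta d}\Big)\Big),
\qquad t'=\frac{N(t)}m=t+o_P(1).
\end{equation}

Let $\Phi(t,y)=\sup_{\psi\ge0}(\ell_t(\psi)+\psi y)$. It is finite and convex, hence
continuous, on $\{t>0,\ y<0\}$. Summing \eqref{eq:annealed} gives, for $y<y+\eta<0$,
$$\E\big[e^{\beta dF_t(y)}\mid N(t)\big]
\le(1-e^{-\eta})^{-1}e^{\beta d\,\Phi(t',y+\eta)} .$$
Since $d\to\infty$, Markov's inequality shows that $F_t(y)\le\Phi(t,y)+o_P(1)$.

The function $w\mapsto y_w(t)$ is concave, with limits $-\infty$ and $0$ at the ends of
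$(0,1)$. It therefore crosses each negative level exactly once. By \eqref{eq:ell},
$\Phi(t,y_w(t))=f_t(w)$ whenever $y_w(t)<0$. Together with \eqref{eq:Flower}, this
verifies the hypothesis of Lemma \ref{lem:law} for every $t$. So \eqref{eq:edge} holds.

{\em Step V.} It remains to prove the upper bound in part (1) for $t>1$. We use the idea,
familiar from \cite{GM}, that a spherical integral of high degree detects an outlying
eigenvalue. Fix $\Lambda(t)<z<1$, and write $1/z=e^{y_w(t)}$ with $w<1/t$. Choose
$w<w_1<1/t$ and put
$$\psi=\frac w{1-w},\qquad\psi_1=\frac{w_1}{1-w_1},\qquad p=\lceil\beta d\,\psi_1\rceil .$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A_t$, and let $A'$ be the diagonal
matrix with entries $\min(\lambda_i,\Lambda(t))$, $2\le i\le d$. Its empirical eigenvalue
distribution also converges to $\rho_t$.

Give each integer $j\ge0$ the weight $h_j(A')z^{-j}$. By \eqref{eq:law}, the total weight is
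$$\det(I-A'/z)^{-\beta}=\exp\big(\beta d\,(f_t(w)+o_P(1))\big),$$
and the weighted mean of $j$ is $\beta\Tr(A'(z-A')^{-1})=\beta d\,(\psi+o_P(1))$. With
probability tending to one this mean is at most $p$. By Markov's inequality, at least a
fraction $1/(p+1)$ of the weight then lies on $j\le p$. If in addition $\lambda_1\ge z$, the
monotonicity of $h_p$ and \eqref{eq:scalar} give
\begin{align*}
h_p(A_t)\ge\sum_{j\le p}h_{p-j}(z)h_j(A')
&\ge\frac{z^p}{(p+1)^2}\det(I-A'/z)^{-\beta}\\
&=\exp\big(\beta d\,(f_t(w)-\psi_1y_w(t)+o_P(1))\big).
\end{align*}
The function $w\mapsto y_w(t)$ is strictly increasing on $(0,1/t)$. So by \eqref{eq:ell},
$\ell_t$ is strictly concave on $[\psi,\psi_1]$, and
$$f_t(w)-\psi_1y_w(t)=\ell_t(\psi)+(\psi_1-\psi)\ell_t'(\psi)>\ell_t(\psi_1).$$
On the other hand, \eqref{eq:annealed} and Markov's inequality give
$h_p(A_t)\le\exp(\beta d\,(\ell_t(\psi_1)+o_P(1)))$. Hence $\Pr[\lambda_1\ge z]\to0$, which
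proves part (1).
\end{proof}

Every tight fusion frame, sampled in proportion to its squared weights, has the same mean
squared error as the invariant distribution \cite{CP}. For the worst case error, bounded
redundancy is never enough to match it.

\begin{corollary}
Fix $R>0$. If each $\mu$ is supported on at most $Rm$ subspaces, then \eqref{eq:hyp} fails.
\end{corollary}

\begin{proof}
Fix $0<t<1$. By concavity, the expected number of distinct subspaces drawn by time $t$ is
at most $Rm(1-e^{-t/R})$. The matrix $A_t$ fixes every vector orthogonal to all of them. So
the expected proportion of its eigenvalues that equal $1$ is at least
$1-R(1-e^{-t/R})>1-t$. If \eqref{eq:hyp} held, Step II would show that the eigenvalue
distribution converges to $\rho_t$. Since $\{1\}$ is closed, this contradicts
$\rho_t(\{1\})=1-t$.
\end{proof}

Part (3) of Theorem \ref{thm:sharp} compares entire convergence curves. At a single
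prescribed time, parts (1) and (2) leave a factor $e$, or about one sweep, which we have not
been able to remove.

\begin{question}
Does $\|M_{\lfloor mt\rfloor}\|^2\ge\Lambda(t)-o_P(1)$ hold for every sequence of
distributions, without the hypothesis \eqref{eq:hyp}?
\end{question}

\end{document}
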